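# Lower and Upper Bounds on the Order of $H_\infty$ Controllers Designed from Noisy Input-Output Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how many states a linear time-invariant controller needs when it is designed from a noisy record of an autoregressive system with lag $l$, $p$ outputs, $m$ control inputs and $m_w$ performance inputs. The synthesis method of Kristović, Jokić and Lazar uses up to $(p+m+m_w)l$ states, although the plant has order at most $pl$. For $p\ge2$, and $m$ and $m_w$ multiples of $p$, we construct data for which all but $p(2l+1)$ of these states are needed to match an $H_\infty$ level certified by that method. This holds whether or not the consistent plants share a storage function. The same bound holds for $H_2$ performance among controllers with a common Lyapunov matrix. We then prove that, for every data set covered by the method and $0<\varepsilon\le1/10$, $O((p+m)l/\sqrt\varepsilon)$ states suffice to come within a factor $1+\varepsilon$ of its $H_\infty$ level, regardless of $m_w$. For $p=m\ge2$ and $m_w\ge2p$, the worst-case order is $\Theta(l\min\{m_w,\,p/\sqrt\varepsilon\})$.

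## I. INTRODUCTION

In this paper, we ask how large a controller must be to perform well on every plant that is consistent with a noisy experiment. The plants are discrete-time linear time-invariant (LTI) systems in the autoregressive (AR) form

$$
y(t)+\sum_{i=1}^{l}A_iy(t-i)=\sum_{i=0}^{l}B_{ui}u(t-i)+\sum_{i=0}^{l}B_{wi}w(t-i)+B_{d0}d(t),\tag{1}
$$

with output $y\in\mathbb R^p$, control input $u\in\mathbb R^m$, performance input $w\in\mathbb R^{m_w}$ and noise $d$. The only known coefficient is $B_{d0}$. The signal $w$ is recorded in the experiment, but the controller cannot measure it.

The question belongs to the informativity approach to data-driven control [2]. In designs such as [3]–[5], the controller stores the last $l$ inputs and outputs, which takes $(p+m)l$ states. Kristović, Jokić and Lazar [1] also allow unknown dynamics from $w$ to $y$. They characterize dissipativity and $H_2$ performance with a common storage function by linear matrix inequalities (LMIs) with one scalar parameter. Their controller has order $\tilde n$, the rank of the state data matrix, which can be as large as $(p+m+m_w)l$. Yet (1) has order at most $pl$.

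Existing reduction results do not say whether this excess is necessary. As many states as the generalized plant has are always enough [6], and one state can be removed for each independent noise-free measurement [7]. Balanced truncation and weighted controller approximation give guarantees in terms of quantities computed for the particular problem [8], [9]. Prescribing the order leads to NP-hard problems in general [10]. We know of no earlier lower bound on the order in the setting of [1], and of no a priori upper bound independent of $m_w$.

Our contributions, all for LTI controllers, are the following.

1. *The order in [1] is nearly optimal.* Let $p\ge2$ divide $m$ and $m_w$. For some data, $\tilde n-p(2l+1)$ states are needed to match a certified $H_\infty$ level, although each consistent plant alone needs at most $p(l+2)$. For other data, $ml-p$ states are needed even to come within an arbitrary prescribed factor. Both bounds also hold for certified $H_2$ levels.
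2. *The states associated with $w$ can be traded for accuracy.* Under the assumptions of [1], $O(k(p+m)l)$ states suffice at a relative $H_\infty$ loss of $O(k^{-2})$, for every $k\ge2$.
3. *This trade-off is optimal up to absolute constants* when $p=m\ge2$ and $m_w\ge2p$.

The lower bound comes from an experiment in which one waveform reaches the input channels in succession. A good robust controller must then approximate a long delay. For the upper bound, we eliminate the part of $w$ that does not reach the nominal output and replace the resulting resolvent by a polynomial.

Several ingredients are classical. The elimination is the usual treatment of four-block problems [11], and the resistance of delays to order reduction is familiar from Hankel-norm approximation [12]. The pairing of a chain example with Chebyshev polynomials follows the complexity theory of linear equations [13].

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\operatorname{col}$ for vertical stacking and $\mathbb T$ for the unit circle. The transform variable is $\zeta$. For a real rational matrix $R$, we set $R^*(\zeta):=R(1/\zeta)^\top$ and let $\operatorname{pol}(R)$ be the number of its poles in $|\zeta|<1$, counted with McMillan multiplicity. This number is subadditive under sums and products.

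## II. PRELIMINARIES

### A. $H_\infty$ and $H_2$ performance

Consider $x^+=Ax+Bw$, $z=Cx+Dw$. By the bounded real lemma, this system is stable with $H_\infty$ norm below $\gamma$ if and only if some positive definite quadratic form $\mathcal V$ satisfies

$$
\mathcal V(x^+)-\mathcal V(x)+|z|^2<\gamma^2|w|^2\quad\text{for all }(x,w)\ne0.\tag{2}
$$

The $H_2$ conditions of [1] at level $\mu$ are equivalent to

$$
P\succ0,\qquad P\succ APA^\top+BB^\top,\qquad \operatorname{tr}(CPC^\top+DD^\top)<\mu^2.\tag{3}
$$

With $\mathcal V(x)=x^\top P^{-1}x$, the second inequality says that $\mathcal V(x^+)-\mathcal V(x)<|w|^2$ for all $(x,w)\neq0$.

**Theorem II.1** ([6]). *Consider a generalized plant with $\nu$ states and no feedthrough from control input to measurement. If some controller stabilizes it internally with $H_\infty$ norm below $\gamma$, then so does a controller of order at most $\nu$.*

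### B. S-lemma

**Theorem II.2** ([14]). *Let $Q_0,Q_1$ be real quadratic forms, with $Q_1$ positive somewhere. If $Q_0(x)<0$ whenever $x\ne0$ and $Q_1(x)\ge0$, then $Q_0+\beta Q_1$ is negative definite for some $\beta\ge0$.*

### C. Spectral factorization

**Theorem II.3** ([15], [16]). *Let the real rational matrix $\Omega=\Omega^*$ be finite and positive definite on $\mathbb T$. Then $\Omega=\Psi^*\Psi$ for a stable $\Psi$ of McMillan degree at most $\operatorname{pol}(\Omega)$. If $\Omega$ is a Laurent polynomial of degree at most $l$, then also $\Omega=\mathcal C\mathcal C^*$, where $\mathcal C$ is a square polynomial matrix in $\zeta^{-1}$ of degree at most $l$ with a stable inverse.*

## III. PROBLEM DEFINITION

### A. The plant and the data

Let $\chi(t)$ stack the values of $y,u,w$ at times $t-1,\dots,t-l$. Then $\chi(t+1)$ is obtained by inserting $y(t),u(t),w(t)$ into $J\chi(t)$, where $J$ is a nilpotent shift matrix with $\|J\|\le1$. The performance output $z(t)$ is a known linear function of $\chi(t),u(t),w(t)$. The controller input $y_c(t)$ consists of selected entries of $\chi(t)$, excluding those of $w$.

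Let $X$ and $W_d$ have the columns $\chi(t)$ and $d(t)$, $t=0,\dots,N-1$. Let the columns of $X_s$ be an orthonormal basis of $\operatorname{im}(X)$, and put

$$
\tilde n:=\operatorname{rank}(X),\qquad \varphi(t):=\operatorname{col}(X_s^\top\chi(t),u(t),w(t)).
$$

We adopt the standing assumptions of [1].

**Assumption III.1.**

- *i)* The noise satisfies $(I\;\;W_d)\,\Phi\,(I\;\;W_d)^\top\succeq0$ for a known symmetric $\Phi$ whose lower right $N\times N$ block is negative definite.
- *ii)* If $\chi(t)\in\operatorname{im}(X)$, then $\chi(t+1)\in\operatorname{im}(X)$ for all $u(t),w(t),d(t)$.
- *iii)* The first $p$ rows of $X$ are independent, and $(\varphi(0)\cdots\varphi(N-1))$ has full row rank.

An *instance* consists of data, $\Phi$, $B_{d0}$ and the outputs $z,y_c$, subject to Assumption III.1. The *energy bound* $W_dW_d^\top\preceq\sigma^2I$ is a special case of *i)*.

### B. The set of plants consistent with data

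Let $\Sigma$ be the set of matrices $\Theta$ for which $y=\Theta\varphi+B_{d0}d$ explains the record with an admissible noise. Completing the square in [1, Lemma III.6] gives

$$
\Sigma=\{\check\Theta+E\Delta\Gamma^{-1/2}:\ \Delta\text{ real},\ \|\Delta\|\le1\},\qquad\Gamma\succ0.
$$

By *iii)*, two members of $\Sigma$ differ by a matrix with columns in $\operatorname{im}(B_{d0})$. Hence $\operatorname{im}(E)\subseteq\operatorname{im}(B_{d0})$, and *ii)* holds for every member. As in [1], each member is realized with the state $X_s^\top\chi$. All of them arise by setting $\eta=\Delta q$ in the *nominal plant*

$$
y=\check\Theta\varphi+E\eta,\qquad q=\Gamma^{-1/2}\varphi.\tag{4}
$$

### C. The closed-loop system

A controller of order $n_c$ has the form

$$
x_c^+=A_cx_c+B_cy_c,\qquad u=C_cx_c+D_cy_c,\qquad x_c\in\mathbb R^{n_c}.
$$

It *achieves* the $H_\infty$ level $\gamma$ if every plant in $\Sigma$ gives a stable closed loop with $H_\infty$ norm below $\gamma$. It *certifies* this level if all these loops satisfy (2) with one $\mathcal V$. It certifies the $H_2$ level $\mu$ if they satisfy (3) with one $P$.

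Theorems IV.1 and IV.2 of [1] characterize the levels certified at order $\tilde n$. These include the levels certified at lower orders, since decoupled stable states can be added.

**Lemma III.2.** *A controller certifies the $H_\infty$ level $\gamma$ if and only if it stabilizes (4) and, for some $\beta>0$, the nominal closed-loop frequency responses satisfy*

$$
|z|^2+\beta|q|^2<\gamma^2|w|^2+\beta|\eta|^2\quad\text{for all }\zeta\in\mathbb T,\ (w,\eta)\ne0.\tag{5}
$$

*Proof:* As $\Delta$ varies, $\eta=\Delta q$ covers the ball $|\eta|\le|q|$. By Theorem II.2, (2) holds on $\Sigma$ if and only if, for some $\beta\geq0$,

$$
\mathcal V(x^+)-\mathcal V(x)+|z|^2+\beta(|q|^2-|\eta|^2)<\gamma^2|w|^2
$$

for all $(x,w,\eta)\ne0$. Taking $x=0$, $w=0$ shows that $\beta>0$. The bounded real lemma gives the claim. ∎

### D. The order problem

**Problem III.3.** Fix $p,m,m_w,l$ and $\varepsilon>0$. Find the least integer $n^\star(\varepsilon)$ with the following property. Whenever a controller of order $\tilde n$ certifies an $H_\infty$ level $\gamma$ for an instance of these dimensions, some controller of order at most $n^\star(\varepsilon)$ achieves $(1+\varepsilon)\gamma$.

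## IV. BOUNDS ON THE CONTROLLER ORDER

We first give the lower bound and then the upper bound. In the first theorem, $g$ is the permitted loss factor. It is unrestricted when $k=1$.

**Theorem IV.1.** *Let $p\ge2$ and $j,k,l\ge1$ be integers, $m=jp$ and $m_w\ge kp$. Let $g\ge1$ satisfy*

$$
4(k-1)^2(g^2-1)<1,\tag{6}
$$

*and put $\nu:=p\,((j+k-1)l-1)$. There is an instance with an energy bound, $B_{d0}=I$, $y_c(t)=y(t-1)$ and $\tilde n=(p+m+m_w)l$, and there is a level $\gamma$, such that:*

- *i) A controller of order $\nu$ certifies the $H_\infty$ level $\gamma$ and the $H_2$ level $\sqrt p\,\gamma$.*
- *ii) Every controller that achieves the $H_\infty$ level $g\gamma$ has order at least $\nu$.*
- *iii) Every controller that certifies the $H_2$ level $g\sqrt p\,\gamma$ has order at least $\nu$.*
- *iv) Each single plant in $\Sigma$ is stabilized with $H_\infty$ norm below $\gamma$ by a controller of order at most $p(l+2)$.*

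*If $m_w=kp$, then $\nu=\tilde n-p(2l+1)$.*

*Proof:* Steps 1 and 2 construct the plant and the data. Step 3 derives two estimates, from which Steps 4 to 6 obtain the four statements.

*Step 1.* Write $w=\operatorname{col}(w_1,\dots,w_k,w_0)$ and $u=\operatorname{col}(u_1,\dots,u_j)$. All blocks have size $p$, except for $w_0$, which has size $m_0:=m_w-kp$. Put $r:=j+k-1$ and $\kappa:=\max\{k-1,1\}$, and define

$$
(v_1,\dots,v_{r+1}):=(\sqrt2\,w_1,\ w_2,\dots,w_{k-1},\ \sqrt2\,w_k,\ u_1,\dots,u_j).
$$

For $k=1$, this list is instead $(w_1,u_1,\dots,u_j)$. Define

$$
b_i(t):=c_i\,(v_{i+1}(t)-v_i(t-l)),\qquad i=1,\dots,r,
$$

where $c_i=1$ for $i<k$, $c_k=\kappa^{-1/2}$, and $c_i=c\ge1$ for $i>k$. Let

$$
\gamma_0^2:=\frac{4(k-1)}{\kappa},\qquad \rho^2:=\gamma_0^2+\frac1{\kappa\,(\kappa+(j-1)c^{-2})}.
$$

By (6), we can fix $c$ so large that $g\gamma_0<\rho$. Then fix $\bar\gamma$ with $\gamma_0<\bar\gamma<\rho/g$. Note that $\rho<3$.

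The true plant, the performance output and the noise bound are

$$
y(t)=v_1(t)+\sigma^2u_j(t-l)+d(t),\quad z(t)=y(t-1)-v_1(t-1),\quad W_dW_d^\top\preceq\sigma^2I.\tag{7}
$$

We set $\gamma:=\sigma\bar\gamma$. The number $\sigma>0$ will be small, depending only on the constants fixed so far.

*Step 2.* The signals $v_1$, $w_0$ and $b=\operatorname{col}(b_1,\dots,b_r)$ can be prescribed freely, and they determine $w$ and $u$ recursively. Start from rest with $d=0$ and apply one impulse to each of their scalar components. The impulses in $b$ have height $1$, and those in $v_1$ and $w_0$ have height $h>0$. Separate them by more than $(k+j+1)l$ steps, so that their responses do not overlap, and record all responses completely.

Write $\varphi=\operatorname{col}(\chi,u,w)$ and $b=L\varphi$. Then

$$
\Gamma:=\sum_t\varphi(t)\varphi(t)^\top=\Gamma_1+h^2\Gamma_2,\qquad L\Gamma_1L^\top=I,\qquad L\Gamma_2=0.
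$$

When $b=0$, we have $v_i(t)=v_1(t-(i-1)l)$ and $y(t)-v_1(t)=\sigma^2v_1(t-(r+1)l)$. Thus $\varphi(t)$ is an injective linear function of $v_1(t),\dots,v_1(t-(r+2)l)$ and $w_0(t),\dots,w_0(t-l)$. It follows that

$$
\operatorname{rank}(\Gamma_2)=p((r+2)l+1)+m_0(l+1)=\dim\varphi-rp,
$$

so $\operatorname{im}(\Gamma_2)=\ker(L)$. Hence $\Gamma\succ0$. Block inversion along $\operatorname{im}(L^\top)\oplus\ker(L)$ gives

$$
\Gamma^{-1}\succeq L^\top L,\qquad \Gamma^{-1}\to L^\top L\quad\text{as }h\to\infty.\tag{8}
$$

Therefore Assumption III.1 holds, $\tilde n=(p+m+m_w)l$, and we may take $X_s=I$. The centre $\check\Theta$ is the true plant, and $E=\sigma I$. Since $L\Gamma L^\top=I$, for every $h$ the set $\Sigma$ contains the plants

$$
y(t)=v_1(t)+\sigma^2u_j(t-l)+\sigma\Delta b(t),\qquad\|\Delta\|\le1.\tag{9}
$$

*Step 3.* Fix $\zeta\in\mathbb T$ and put $\tau:=\zeta^{-l}$. For $K=\operatorname{col}(K_1,\dots,K_j)\in\mathbb C^{m\times p}$, let $M(K)$ be the map $w\mapsto b$ given by $b_i=c_i(v_{i+1}-\tau v_i)$ and $u=Kv_1$. Define $K^0$ by

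$$
K_i^0:=(-1)^{k-1}\tau^{k+i-1}I.
$$

We claim that

$$
\|M(K^0)\|\le\gamma_0,\qquad \|M(K)\|^2\ge\gamma_0^2+(\rho^2-\gamma_0^2)\,\|K_j-K_j^0\|^2.\tag{10}
$$

For $k=1$ we have $M(K^0)=0$. For $k\ge2$, put $\tilde b_i:=v_{i+1}+\tau v_i$. The parallelogram law gives

$$
\sum_{i<k}(|b_i|^2+|\tilde b_i|^2)=4(|w|^2-|w_0|^2).
$$

If $u=K^0v_1$, then $b_i=0$ for $i>k$, and

$$
u_1-\tau v_k=-\tau\sum_{i<k}(-\tau)^{k-1-i}\,\tilde b_i.
$$

By the Cauchy–Schwarz inequality, $|b_k|^2\le\sum_{i<k}|\tilde b_i|^2$. This proves the first estimate.

For the second, take a unit vector $a\in\mathbb C^p$, and set $w_0=0$ and $v_i=(-\tau)^{i-1}a$ for $i\le k$. Then $|w|^2=\kappa$ and $\sum_{i<k}|b_i|^2=4(k-1)$. Telescoping gives

$$
(K_j-K_j^0)a=\sum_{i=k}^{r}\tau^{r-i}\,b_i/c_i,
$$

and therefore

$$
|(K_j-K_j^0)a|^2\le(\kappa+(j-1)c^{-2})\sum_{i\ge k}|b_i|^2.
$$

Maximizing over $a$ proves the second estimate.

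*Step 4.* The feedback $u=K^0y$ is realized from $y(t-1)$ by a shift register with $p(rl-1)=\nu$ states. The nominal loop is

$$
y=v_1+(-1)^{k-1}\sigma^2\tau^{r+1}y+\sigma\eta,
$$

which is stable for $\sigma<1$. As $\sigma\to0$, we have $z/\sigma\to\zeta^{-1}\eta$ and $b\to M(K^0)w$, uniformly on $\mathbb T$ as linear maps of $(w,\eta)$.

Choose $\bar\beta>1$ with $\bar\beta\gamma_0^2<\bar\gamma^2$. By (10), for small $\sigma$ and all $(w,\eta)\neq0$,

$$
|z/\sigma|^2+\bar\beta|b|^2<\bar\gamma^2|w|^2+\bar\beta|\eta|^2.
$$

Once $\sigma$ is fixed, (8) allows us to replace $b$ by $q$ if $h$ is large. This is (5) with $\beta=\sigma^2\bar\beta$, so the level $\gamma$ is certified.

Let $x^\top P_\infty x$ be the common storage function, and write $z=Cx$. Inequality (2) gives $P_\infty\succ C^\top C$. Hence $P:=\gamma^2P_\infty^{-1}$ satisfies $CPC^\top\prec\gamma^2I_p$, and (3) holds on $\Sigma$ with $\mu=\sqrt p\,\gamma$. This proves *i)*.

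For a single plant in $\Sigma$, the map $(w,u)\mapsto(z,y_c)$ has McMillan degree at most $pl+2p$. By *i)*, its realization is stabilizable and detectable, so it has the same stabilizing controllers as a minimal one. Theorem II.1 gives *iv)*.

*Step 5.* Let a controller achieve $g\gamma$, and let $K$ be its transfer matrix from $y$ to $u$. Fix $\zeta\in\mathbb T$ that is not a pole of $K$. For each plant (9), the response $e:=y-v_1$ satisfies

$$
e=\sigma^2\tau u_j+\sigma\Delta b,\qquad u=K(v_1+e),\qquad |e|\le\sigma g\bar\gamma|w|\le3\sigma|w|.\tag{11}
$$

We first bound $K$. Let $w_1$ be the only nonzero block of $w$. For $\sigma\le1/6$, the map $v_1\mapsto y$ is a linear bijection, and $|w|\le|v_1|\le2|y|$. Choosing $\Delta$ so that $\Delta b=b_i$ gives

$$
|b_i|\le(6+\sigma\|K\|)\,|y|.
$$

Here $y$ is arbitrary, $b_k=c_k(K_1y-\tau v_k)$ with $|v_k|\le2|y|$, and $b_{k+i}=c\,(K_{i+1}-\tau K_i)y$. Summing the resulting bounds on $K_1$ and $K_{i+1}-\tau K_i$ gives $\|K\|\le C_0(1+\sigma\|K\|)$, with $C_0$ depending only on $j,k$. Thus $\|K\|\le2C_0$ for small $\sigma$. In particular, $K$ has no poles on $\mathbb T$.

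Now let $w$ be arbitrary. Since $p\ge2$, there is a real contraction $\Delta$ that is isometric on the span of the real and imaginary parts of $M(K)w$. For this plant, (11) gives

$$
|u|=O(1)\,|w|,\qquad |b-M(K)w|=O(\sigma)\,|w|.
$$

The constants depend on neither the controller nor $h$. The first equation in (11) now yields $\|M(K)\|\le g\bar\gamma+O(\sigma)$, which is less than $\rho$ for small $\sigma$. By (10),

$$
\|K_j-K_j^0\|<1\quad\text{on }\mathbb T.\tag{12}
$$

Since $K_j^0=\pm\zeta^{-rl}I$, every matrix on the segment from $K_j^0$ to $K_j$ is invertible on $\mathbb T$. So $\det K_j$ has winding number $-prl$. By the argument principle it has at least $prl$ poles in the unit disk, and $K$ has McMillan degree at least $prl$. This degree is at most $n_c+p$, which proves *ii)*.

*Step 6.* Let a controller certify the $H_2$ level $g\sqrt p\,\gamma$ with the matrix $P$, and put $\mathcal V(x)=x^\top P^{-1}x$. As in Lemma III.2, there is $\beta>0$ such that the nominal loop satisfies

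$$
\mathcal V(x^+)-\mathcal V(x)+\beta(|q|^2-|\eta|^2)<|w|^2\quad\text{for all }(x,w,\eta)\neq0.\tag{13}
$$

Let $B_\eta$ be the input matrix of $\eta$, so that $CB_\eta=\sigma I$. Taking $x=0$, $w=0$ gives $B_\eta B_\eta^\top\prec\beta P$. Therefore

$$
p\sigma^2\le\beta\operatorname{tr}(CPC^\top)<\beta pg^2\gamma^2,
$$

that is, $\beta^{-1/2}<g\bar\gamma$.

With $\eta=0$, the nominal loop has $u=Qv_1$ for a stable $Q$. By (8) and (13), $\|M(Q)\|\le g\bar\gamma<\rho$ on $\mathbb T$. Then (10) gives $\|Q_j-K_j^0\|\le\theta$, with $\theta<1$ independent of $\sigma$, $h$ and the controller. Since $K_j=Q_j(I+\sigma^2\tau Q_j)^{-1}$, (12) holds for small $\sigma$. The winding argument of Step 5 proves *iii)*. ∎

The loss permitted by (6) decays like $k^{-2}$. The next theorem shows that no instance can force a slower decay.

**Theorem IV.2.** *Consider any instance, and suppose that some controller certifies the $H_\infty$ level $\gamma$. For every integer $k\ge2$, the level $g_k\gamma$ is certified by a controller of order at most $\nu_k$, where*

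$$
g_k:=\sqrt{1+\frac3{k^2-1}},\qquad \nu_k:=(2p+m)l+k(3p+m)l.
$$

*Proof:* Step 1 expresses (5) through polynomial matrices. Step 2 reduces $w$ to a signal of dimension $p$, Step 3 counts poles, and Step 4 constructs the controller.

*Step 1.* Regard (4) as an AR model with the full state $\chi$. The subspace $\operatorname{im}(X)$ is invariant and contains all input directions. If the columns of $X_\perp$ are an orthonormal basis of its orthogonal complement, the quotient dynamics is $X_\perp^\top JX_\perp$.

This matrix is stable. Indeed, suppose that $X_\perp^\top JX_\perp a=\lambda a$ with $|\lambda|\ge1$. Then $\|J\|\le1$ forces $JX_\perp a=\lambda X_\perp a$, and nilpotency gives $a=0$. Hence the full and the reduced realization have the same stabilizing controllers.

Put $s:=\operatorname{col}(y,u)$, take $\beta$ from Lemma III.2, and absorb $\gamma$ into $w$ and $\sqrt\beta$ into $\eta$. The nominal plant becomes

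$$
\mathcal Ay=\mathcal B_uu+\mathcal B_ww+E\eta,\qquad \operatorname{col}(z,\sqrt\beta\,q)=F_ss+F_ww,
$$

where all matrices are polynomials in $\zeta^{-1}$ of degree at most $l$. By Lemma III.2, a stabilizing controller certifies $g\gamma$ if

$$
|F_ss+F_ww|^2<g^2|w|^2+|\eta|^2\quad\text{on }\mathbb T,\text{ for all }(w,\eta)\ne0.\tag{14}
$$

The given controller satisfies (14) with $g=1$.

We may assume that $\mathcal B_w\mathcal B_w^*\succ0$ on $\mathbb T$. To arrange this, append $p$ components to $w$, with coefficient $\delta I$ in $\mathcal B_w$ and zero in $F_w$. For small $\delta>0$ the given controller still satisfies (14), and the enlarged inequality implies the original one.

*Step 2.* Factor $\mathcal B_w\mathcal B_w^*=\mathcal C\mathcal C^*$ by Theorem II.3 and put $V:=\mathcal C^{-1}\mathcal B_w$. Then $V$ is stable and $VV^*=I_p$. Moreover $\operatorname{pol}(V)\le pl$, since $\det(\zeta^l\mathcal C)$ has degree $pl$.

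At each frequency, decompose $w=V^*e+w_\perp$ orthogonally, with $e=Vw$ and $Vw_\perp=0$. The plant equation reads

$$
\mathcal Ay=\mathcal B_uu+\mathcal Ce+E\eta,\tag{15}
$$

so $v:=\operatorname{col}(s,e)$ does not depend on $w_\perp$. Define

$$
H:=(F_s\;\;F_wV^*),\qquad T:=F_w(I-V^*V)F_w^*.
$$

Then $F_ss+F_ww=Hv+F_ww_\perp$. Taking $e=0$, $\eta=0$ and $g=1$ in (14) shows that $0\preceq T\prec I$ on $\mathbb T$. For $g\ge1$, completion of squares gives

$$
\max_{Vw_\perp=0}\left(|Hv+F_ww_\perp|^2-g^2|w_\perp|^2\right)=v^*H^*(I-T/g^2)^{-1}Hv.\tag{16}
$$

Let $f$ be the polynomial of degree $k-1$ from Lemma A.1 in the Appendix, and put $\Omega:=H^*f(T)H$. On $\mathbb T$,

$$
H^*(I-T/g_k^2)^{-1}H\ \preceq\ \Omega\ \preceq\ H^*(I-T)^{-1}H.\tag{17}
$$

By (16), the right inequality in (17) and compactness, there is $\delta'>0$ such that the given controller satisfies

$$
v^*(\Omega+\delta'I)v<|e|^2+|\eta|^2\quad\text{on }\mathbb T,\text{ for all }(e,\eta)\ne0.\tag{18}
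$$

Conversely, by (16) and the left inequality in (17), every stabilizing controller with property (18) satisfies (14) with $g=g_k$. The case $(e,\eta)=0$ is covered by $T\prec I$.

*Step 3.* The matrices $\zeta^lF_s$, $\zeta^lF_w$, $F_s^*$, $F_w^*$ and $V^*$ have no poles in the unit disk. Hence

$$
\operatorname{pol}(\zeta^lH)=0,\qquad\operatorname{pol}(H^*)\le pl,\qquad\operatorname{pol}(\zeta^lT)\le pl.
$$

Horner's scheme gives $\operatorname{pol}(\zeta^{(k-1)l}f(T))\le(k-1)pl$, so $\operatorname{pol}(\zeta^{kl}\Omega)\le kpl$. The matrix $\Omega$ has only $2p+m$ rows. Multiplication by $\zeta^{-kl}I_{2p+m}$ therefore gives

$$
\operatorname{pol}(\Omega)\le kpl+k(2p+m)l=k(3p+m)l.
$$

By Theorem II.3, $\Omega+\delta'I=\Psi^*\Psi$ for a stable $\Psi$ with at most this many states.

*Step 4.* Consider the generalized plant (15) with disturbance $(e,\eta)$, performance output $\Psi v$ and measurement $y_c$. Realize it with the last $l$ values of $y,u,e$ and the state of $\Psi$. This takes at most $\nu_k$ states.

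The registers of $e$ and $w$ and the filter $\Psi$ are stable and lie outside the feedback loop. So this plant has the same stabilizing controllers as the nominal one. Property (18) says that its closed-loop $H_\infty$ norm is below one. Theorem II.1 provides a stabilizing controller of order at most $\nu_k$ with this property. By Step 2, it certifies $g_k\gamma$. ∎

**Corollary IV.3.** *If $p=m\ge2$, $m_w\ge2p$ and $0<\varepsilon\le1/10$, then*

$$
\frac l6\,\min\Big\{m_w,\frac p{\sqrt\varepsilon}\Big\}\ \le\ n^\star(\varepsilon)\ \le\ 8l\,\min\Big\{m_w,\frac p{\sqrt\varepsilon}\Big\}.
$$

*Proof:* Apply Theorem IV.1 with $j=1$, $g=1+\varepsilon$ and

$$
k=\min\{\lfloor m_w/p\rfloor,\ 1+\lfloor1/(3\sqrt\varepsilon)\rfloor\}\ge2.
$$

The left side of (6) is at most $8.4/9$. The lower bound follows from $\nu\ge pkl/2$ and $k\ge\frac13\min\{m_w/p,\varepsilon^{-1/2}\}$.

For the upper bound, note first that $\tilde n\le2m_wl$. Next take $k=\lceil\sqrt{1+3/(2\varepsilon)}\,\rceil$ in Theorem IV.2. Then $g_k\le1+\varepsilon$ and $\nu_k=(4k+3)pl\le8pl/\sqrt\varepsilon$. ∎

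**Remark IV.4.** Steps 5 and 6 in the proof of Theorem IV.1 bound the McMillan degree of the whole feedback law from $y$ to $u$. If $y_c$ contains the last $l$ values of both $y$ and $u$, this degree is at most $n_c+(p+m)l$. Even with these values supplied for free, the controller needs at least $(k-2)pl$ states of its own.

**Remark IV.5.** Theorem IV.1 is a worst-case statement. Its experiment has strongly correlated inputs, and its level $\gamma$ is proportional to the noise bound $\sigma$. For $H_2$ performance we have proved only the lower bound, and only for controllers with a common matrix $P$. The $H_\infty$ bounds are not shown to match when $p$ and $m$ are far apart.

## V. EXAMPLES

The numbers in this section are evaluations of the two theorems.

### A. A disturbance that travels along the channels

In the experiment of Theorem IV.1, the dominant excitation reaches each channel $l$ steps after the previous one, much as a road profile reaches successive axles. The data determine the response to this pattern far more accurately than the response to deviations from it.

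Take $p=m=2$, $m_w=6$ and $l=10$, so that $j=1$ and $k=3$. The method of [1] returns a controller with $100$ states, while each consistent plant alone needs at most $24$. The feedback $u(t)=y(t-30)$ certifies $\gamma$ with $58$ states. No controller with $57$ states achieves $1.03\gamma$.

Now take $p=m_w=2$, $m=20$ and $l=10$, so that $j=10$, $k=1$ and $\tilde n=240$. For every prescribed factor $g$, there are data for which $198$ states are needed to achieve $g\gamma$.

### B. Many disturbance channels

Let $p=m=1$, $l=2$ and $m_w=500$. The order used in [1] can be as large as $1004$. Theorem IV.2 gives the following guarantees for every instance of these dimensions.

| $k$ | order at most | loss factor at most |
|---|---|---|
| 2 | 22 | 1.415 |
| 6 | 54 | 1.042 |
| 13 | 110 | 1.009 |

## VI. CONCLUSIONS

When $p\ge2$ divides $m$ and $m_w$, no LTI synthesis method can always match the $H_\infty$ levels of [1] while saving more than $p(2l+1)$ states. The two groups of additional states play different roles. Nearly all of the $ml$ states associated with the control input can be necessary for any prescribed loss factor. The $m_wl$ states associated with the performance input can be replaced by $O((p+m)l/\sqrt\varepsilon)$ states at a relative loss $\varepsilon\le1/10$. For square plants with at least two outputs and sufficiently many performance inputs, this rate is optimal.

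## APPENDIX

### A. A polynomial between two resolvents

**Lemma A.1.** *For every integer $k\ge2$, there is a real polynomial $f$ of degree $k-1$ such that*

$$
\frac1{1-x/g_k^2}\le f(x)\le\frac1{1-x}\qquad\text{for }0\le x<1.
$$

*Proof:* Write $x=\cos^2\theta$ with $0<\theta\le\pi/2$. The Fejér kernel

$$
F(x):=\frac{\sin^2k\theta}{k^2\sin^2\theta}
$$

is a polynomial of degree $k-1$ in $x$, with $F(1)=1$. Hence $f(x):=(1-xF(x))/(1-x)$ is a polynomial of degree $k-1$. The upper bound follows from $F\ge0$.

The lower bound holds if $F(x)\le(g_k^2-1)/(g_k^2-x)$. This is clear when $\sin k\theta=0$. Otherwise it is equivalent to

$$
G(\theta):=\frac{k^2}{\sin^2k\theta}-\frac1{\sin^2\theta}\ \ge\ \frac{k^2-1}3.
$$

The classical cosecant identity gives $G(\theta)=\sum_{i=1}^{k-1}\sin^{-2}(\theta+i\pi/k)$. On $|\theta|<\pi/k$ this function is even and convex, with value $(k^2-1)/3$ at zero. For $\pi/k\le\theta\le\pi/2$, we have $\sin\theta\ge2/k$, and so $G(\theta)\ge3k^2/4$. ∎
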